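# On the limits of the Frank–Wolfe theorem without the Legendre property in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tran, Nguyen and Le proved that a Legendre quadratic function bounded below on an asymptotically linear closed convex set attains its infimum. We study how far the Legendre assumption can be relaxed in a separable Hilbert space. For each nonzero positive semidefinite non-Legendre operator, we find all asymptotically linear convex sets on which the theorem holds for every rotation of the operator. They are the sums of a bounded set, a finitely generated cone and a closed subspace whose possible dimensions depend on the range of the operator. Among asymptotically linear convex sets, the theorem holds for all continuous quadratic functions exactly on the sums of a compact set and a finitely generated cone. Outside this class, we construct a closed convex set in $\ell^2$ on which it holds for all continuous quadratic functions, although no nonzero continuous linear functional is bounded on the set.

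**Keywords:** Quadratic program, Hilbert spaces, Legendre form, asymptotically linear set, Frank–Wolfe set

## 1. Introduction

Let $H$ be a real, separable, infinite-dimensional Hilbert space. This paper concerns the problem

$$\begin{cases}\min\ f(x):=\frac12\langle Qx,x\rangle+\langle c,x\rangle\\ \text{s.t.}\quad x\in\Delta,\end{cases}\tag{QP}$$

in which $Q$ is bounded and self-adjoint, $c\in H$, and $\Delta\subset H$ is nonempty, closed and convex.

In 1956, Frank and Wolfe [1] showed that a finite optimal value is attained when $\Delta$ is a polyhedron in $\mathbb R^n$. Kummer [2] allowed a compact summand, and Martínez-Legaz, Noll and Sosa [3] proved the converse of his result.

**Theorem 1.1** ([3, Theorem 2]). *Let $\Delta\subset\mathbb R^n$ be the sum of a nonempty compact set and a closed convex cone. Every quadratic function bounded below on $\Delta$ attains its infimum if and only if the cone is polyhedral.*

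Recently, Lee, Li and Pham [4] proved attainment in $\mathbb R^n$ under linear constraints and one convex polynomial constraint.

In Hilbert spaces, Bonnans and Shapiro [5, Theorem 3.128] treated Legendre forms on polyhedra. Dong and Tam [6] treated convex quadratic constraints under a recession condition, with either a Legendre objective or operators of finite rank. They also pointed out that the Legendre assumption cannot simply be deleted. In 2024, Tran, Nguyen and Le obtained a result that contains the following.

**Theorem 1.2** ([7, Theorem 3.1]). *If $\langle Qx,x\rangle$ is a Legendre form, $\Delta$ is asymptotically linear and $f$ is bounded below on $\Delta$, then (QP) has a solution.*

Their theorem needs asymptotic linearity only along the recession directions on which the form vanishes. We use the version whose hypothesis on $\Delta$ does not involve $Q$.

Our aim is to find the sets on which Theorem 1.2 extends to other forms. Theorem 3.1 does this for each nonzero positive semidefinite operator, taken up to rotation. Corollary 3.1 does it for four classes that include indefinite operators, and gives a Hilbert space counterpart of Theorem 1.1 in which the decomposition is part of the conclusion. Theorems 3.2 and 3.3 concern sets on which attainment holds with neither structural hypothesis of Theorem 1.2.

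## 2. Preliminaries

Write $q(x)=\langle Qx,x\rangle$. Let $\mathbb B$ be the closed unit ball, and let $\rightharpoonup$ denote weak convergence. A *rotation* is a surjective linear isometry of $H$. The recession cone of $\Delta$ is $0^+\Delta$. It contains every weak limit of $x^k/\|x^k\|$ with $x^k\in\Delta$ and $\|x^k\|\to\infty$. Put

$$M=0^+\Delta\cap(-0^+\Delta),\qquad \Delta_0=\Delta\cap M^\perp .$$

Then $\Delta=\Delta_0+M$, and $\Delta_0$ contains no line.

**Definition 2.1** (see [5]). The form $q$ is *Legendre* if it is weakly sequentially lower semicontinuous (w.l.s.c.) and the conditions $x^k\rightharpoonup x$, $q(x^k)\to q(x)$ imply $x^k\to x$.

A positive semidefinite $Q$ with closed range and finite-dimensional kernel is Legendre, because these two conditions give $Q^{1/2}x^k\to Q^{1/2}x$.

**Definition 2.2** (see [7], and [8] for $\mathbb R^n$). The set $\Delta$ is *asymptotically linear* if, whenever $\rho>0$, $x^k\in\Delta$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup v$, one has $x^k-\rho v\in\Delta$ for all large $k$.

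This property passes from $\Delta$ to $\Delta_0$.

**Definition 2.3.** We call $(Q,\Delta)$ a *Frank–Wolfe pair* if (QP) has a solution for every $c$ for which $f$ is bounded below on $\Delta$. We call $Q$ *admissible* for $\Delta$ if $(U^*QU,\Delta)$ is a Frank–Wolfe pair for every rotation $U$. Following [3], $\Delta$ is a *Frank–Wolfe set* if every $Q$ is admissible for it.

These notions are unaffected by translating $\Delta$. Being Legendre, w.l.s.c., compact or of closed range is invariant under rotations. An existence theorem with such a hypothesis on $Q$ and a separate hypothesis on $\Delta$ is therefore a statement about admissibility.

**Definition 2.4.** A sequence $\{x^k\}$ is *escaping* if $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup0$.

The absence of such sequences is familiar from the theory of well-positioned sets [9], [10].

We use three classical results.

- **Mazur** (see [11, Theorem 1.20]). A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set.
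- **Hoffman** [12]. If an affine function $\ell$ has a zero on a polytope $\Pi$, then $\operatorname{dist}(z,\Pi\cap\ell^{-1}(0))\le\kappa|\ell(z)|$ on $\Pi$ for some $\kappa$.
- **Simons** [13]. Let $h_m$ be uniformly bounded real functions on a set $D$. Suppose that $\sum\lambda_mh_m$ attains its supremum whenever $\lambda_m\ge0$ and $\sum\lambda_m=1$. Then $\inf\{\sup_Dh:h\in\operatorname{conv}\{h_m\}\}\le\sup_D\limsup_m h_m$.

The first lemma is a standard selection principle.

**Lemma 2.1.** *Every weakly null sequence of unit vectors has a subsequence $\{y^k\}$ such that $\|y^k-e_k\|\to0$ for an orthonormal sequence $\{e_k\}$, and the closed spans of both sequences have infinite codimension.*

*Proof.* The Gram–Schmidt process on a sparse subsequence gives $\sum\|y^k-e_k\|<1$. The operator $x\mapsto x+\sum\langle x,e_k\rangle(y^k-e_k)$ is then invertible and sends $e_k$ to $y^k$. Keep the even indices. ∎

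The next lemma is in the spirit of James's theorem [14]. We claim no novelty for it.

**Lemma 2.2.** *Let $S$ be unbounded, closed and convex, with $0^+S=\{0\}$. Then some continuous linear functional has a finite, unattained infimum on $S$.*

*Proof.* Assume $0\in S$. Let $\sigma$ and $\sigma_n$ be the support functions of $S$ and $S\cap n\mathbb B$. The convex cone $\operatorname{dom}\sigma$ has polar $0^+S$, so it is dense. It is not all of $H$, by uniform boundedness, and hence it has empty interior.

The set $T=\{\sigma\le1\}$ is closed, and $G_n=T\cap\{\sigma>\sigma_n\}$ is open in $T$. We show that $G_n$ is dense in $T$. It suffices to approximate points $c$ with $\sigma(c)<1$. Take any $\varepsilon>0$ with $\sigma(c)+n\varepsilon<1$.

The ball $c+\varepsilon\mathbb B$ contains a point $c'$ with $1\le\sigma(c')<\infty$. Otherwise density and lower semicontinuity would give $\sigma\le1$ on this ball. Since $\sigma$ is continuous on $[c,c']$, some $c''\in[c,c']$ satisfies

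$$\sigma(c'')=1>\sigma(c)+n\varepsilon\ge\sigma_n(c'').$$

Thus $G_n$ is dense. By Baire's theorem there is $d\in\bigcap G_n$, and $-d$ has the required property. ∎

If $C$ is a closed convex cone containing no line, there is $u$ such that

$$\langle u,v\rangle>0\quad\text{for all }v\in C\setminus\{0\}.\tag1$$

Indeed, take $u=\sum2^{-m}u_m$, where $\{u_m\}$ is dense in the intersection of the dual cone with $\mathbb B$.

**Lemma 2.3.** *Let $D$ be a nonempty asymptotically linear closed convex set containing no line and no escaping sequence. Then $C=0^+D$ is finitely generated, and $D=(D\cap R\mathbb B)+C$ for some $R$.*

*Proof.* Call $x\in D$ *reduced* if it is the point of least norm in $D\cap(x-C)$. For any $x\in D$, the point of least norm in $D\cap(x-C)$ is reduced. For the decomposition, it therefore suffices to bound the reduced points.

Suppose that reduced points satisfy $\|x^k\|\to\infty$. Along a subsequence, $x^k/\|x^k\|\rightharpoonup v\in C\setminus\{0\}$. For large $k$ we have $x^k-v\in D$, and $\|x^k-v\|<\|x^k\|$ because $\langle x^k,v\rangle\to\infty$. This is a contradiction.

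Fix $x^0\in D$, and assume $C\ne\{0\}$. No sequence of unit vectors $y^k\in C$ is weakly null, since $x^0+ky^k$ would be escaping. Hence, with $u$ as in (1), the base $\{y\in C:\langle u,y\rangle=1\}$ is bounded, and so weakly compact. By the Krein–Milman theorem, it remains to show that $C$ has finitely many extreme rays.

Suppose that unit vectors $y^k$ generate distinct extreme rays. We may assume that $y^k\rightharpoonup v\in C\setminus\{0\}$ and that no $y^k$ is parallel to $v$. Extremality gives $y^k-v/k\notin C$. Choose $s_k\ge k$ with $x^0+s_k(y^k-v/k)\notin D$. Let $\tau_k\in[0,s_k/k]$ be the largest number such that

$$x^k:=x^0+s_ky^k-\tau_kv\in D.$$

Then $x^k-v\notin D$. But $x^k/s_k-y^k\to0$, so $\|x^k\|\to\infty$ and $x^k/\|x^k\|\rightharpoonup v$. This contradicts asymptotic linearity. ∎

## 3. Main results

Throughout, $B$ denotes a nonempty bounded closed convex set and $P$ a finitely generated convex cone.

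**Theorem 3.1.** *Let $\Delta$ be asymptotically linear, with lineality space $M$. Let $Q\ne0$ be positive semidefinite and not Legendre. Then $Q$ is admissible for $\Delta$ if and only if*

$$\Delta=B+P+M\tag2$$

*for some $B$ and $P$, and at least one of the following holds:*

*(a) $M$ has finite dimension;*

*(b) $M$ has finite codimension and $Q$ has closed range;*

*(c) $Q$ has finite rank.*

We first prove an existence result that also covers indefinite operators. It adapts the least-norm argument used in [6], [7].

**Proposition 3.1.** *Let $\Delta=B+P+L$, where $L$ is a closed subspace. Suppose that the compression $Q_L$ of $Q$ to $L$ has closed range, and that either $q$ is w.l.s.c. or $B$ is compact. Then $(Q,\Delta)$ is a Frank–Wolfe pair.*

*Proof.* Let $f^*=\inf_\Delta f$ be finite. Restricting $f$ to rays shows that $q\ge0$ on $P+L$, and that

$$\langle Qx+c,v\rangle\ge0\quad\text{if }x\in\Delta,\ v\in P+L,\ q(v)=0.\tag3$$

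So $f|_\Delta$ is invariant under translations by $\ker Q_L$. After replacing $L$ by $L\ominus\ker Q_L$, we may assume $q(m)\ge\delta\|m\|^2$ on $L$, with $\delta>0$.

Let $p_1,\dots,p_n$ generate $P$. For $w=(\lambda,m)\in W:=\mathbb R^n_+\times L$, put $Jw=\sum\lambda_ip_i+m$. Since $q$ is convex on $L$, the identity

$$q(y+m)=q(y)+2\langle Qy,m\rangle+q(m)$$

shows that $q\circ J$ is w.l.s.c. If $B$ is compact, it also shows that $f(b+Jw)$ is w.l.s.c. on $B\times W$. The same conclusion is immediate if $q$ is w.l.s.c.

We may thus choose $x^k=b^k+Jw^k$ with $f(x^k)\le f^*+1/k$ and with $\|w^k\|$ least. A bounded subsequence of $\{w^k\}$ yields a solution by weak compactness.

Otherwise, along a subsequence, $\|w^k\|\to\infty$ and $w^k/\|w^k\|\rightharpoonup w\in W$. Dividing $f(x^k)$ by $\|w^k\|^2$ gives $q(Jw^k/\|w^k\|)\to0$. Hence $q(Jw)=0$. Also $w\ne0$, since otherwise this limit would be at least $\delta$.

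For large $k$ we now have $w^k-w\in W$ and $\|w^k-w\|<\|w^k\|$. By (3), $f(x^k-Jw)\le f(x^k)$. This contradicts minimality. ∎

The next two lemmas do not assume asymptotic linearity.

**Lemma 3.1.** *If a positive semidefinite $Q$ with nonclosed range is admissible for $\Delta$, then $\Delta$ contains no escaping sequence.*

*Proof.* Suppose that $\{x^k\}\subset\Delta$ is escaping. There are unit vectors $g_k\perp\ker Q$ with $Qg_k\to0$, and they are necessarily weakly null. By Lemma 2.1, we may take them orthonormal. We may likewise assume $x^k/\|x^k\|-e_k\to0$ with $\{e_k\}$ orthonormal, and that both orthonormal sequences have closed spans of infinite codimension.

Choose a rotation with $Ue_k=g_k$. Let $A=(U^*QU)^{1/2}$, and let $\pi$ be the orthogonal projection onto $(\ker A)^\perp$. Then

$$\|Ax^k\|/\|x^k\|\to0,\qquad \|\pi x^k\|/\|x^k\|\to1.\tag4$$

By admissibility, $\frac12\|Ax-a\|^2$ attains its infimum on $\Delta$ for every $a$. Thus $A\Delta$ is closed. It is the union of the closed sets $A(\Delta\cap n\mathbb B)$, so one of them has nonempty interior in $A\Delta$. Consequently there are $x^0\in\Delta$, $r>0$ and $n$ such that

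$$x\in\Delta,\quad\|A(x-x^0)\|<r\quad\Longrightarrow\quad\|\pi x\|\le n.$$

Put $t=n+\|x^0\|+1$. By (4), the points $x^0+t(x^k-x^0)/\|x^k\|$ violate this implication for large $k$. ∎

**Lemma 3.2.** *If a positive semidefinite $Q\ne0$ with infinite-dimensional kernel is admissible for $\Delta$, then $\Delta_0$ contains no escaping sequence.*

*Proof.* Suppose that $\{x^k\}\subset\Delta_0$ is escaping. Choose $u\in M^\perp$ that satisfies (1) for $C=0^+\Delta_0$ and is nonconstant on $\Delta_0$. The second requirement follows from the first unless $C=\{0\}$, when the first is vacuous. After translating $\Delta$ and scaling $u$, we have points $\pm p\in\Delta_0$ with $\langle u,p\rangle=1$.

The section $S=\Delta_0\cap u^\perp$ has recession cone $\{0\}$. It is unbounded: with $t_k=\langle u,x^k\rangle=o(\|x^k\|)$, it contains the points $(x^k-t_kp)/(1+|t_k|)$. By Lemma 2.2, some $d$ has a finite, unattained infimum $\gamma$ on $S$. We may take $d\in M^\perp$.

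The convex function

$$s\mapsto\inf\{\langle d,x\rangle:x\in\Delta_0,\ \langle u,x\rangle=s\}$$

is finite at $0$ and is less than $+\infty$ on $[-1,1]$. It therefore has a subgradient $\lambda$ at $0$. Put $\ell(x)=\langle d-\lambda u,x\rangle-\gamma$. Then

$$\ell\ge0\ \text{ on }\Delta,\qquad \ell>0\ \text{ on }\Delta\cap u^\perp=S+M.\tag5$$

Take $z^k\in S$ with $\ell(z^k)\to0$. Nonattainment gives $\|z^k\|\to\infty$, and the sequence is escaping because $0^+S=\{0\}$. By Lemma 2.1, we may assume that its closed span $Z$ has infinite dimension and codimension.

Choose a closed subspace $E$ with $u\in E\subset Z^\perp$ and $\dim E=\dim(\ker Q)^\perp$. Since $E^\perp\supset Z$ is infinite-dimensional, some $Q'=U^*QU$ has kernel $E^\perp$. The function $\frac12\langle Q'x,x\rangle+\ell(x)$ tends to $0$ along $\{z^k\}$. It is strictly positive on $\Delta$, by (5) and $E^\perp\subset u^\perp$. This contradicts admissibility. ∎

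*Proof of Theorem 3.1.* Suppose that (2) holds. In cases (a) and (c), the compression of $U^*QU$ to $M$ has finite rank. In case (b) it has closed range, because finite-rank perturbations preserve that property. Proposition 3.1 gives admissibility.

Conversely, let $Q$ be admissible. If its range is not closed, Lemma 3.1 gives (a), and Lemma 2.3 applied to $\Delta_0$ gives (2).

If the range is closed, the kernel is infinite-dimensional, since $Q$ is not Legendre. Lemmas 3.2 and 2.3 give $\Delta_0=B+P$, where $B,P\subset M^\perp$ and $P$ contains no line. It remains to exclude the case in which $\operatorname{rank}Q$, $\dim M$ and $\operatorname{codim}M$ are all infinite.

The vectors $d\in M^\perp$ that are positive on $P\setminus\{0\}$ form a nonempty open subset of $M^\perp$. By Mazur's theorem, applied to the support function of $-B$, one of them has a unique minimizer on $B$, and hence on $\Delta_0$. Translate this minimizer to $0$. Then $\langle d,x\rangle\ge0$ on $\Delta$, with equality exactly on $M$.

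Take orthonormal sequences $e_k\in M$ and $g_k\in M^\perp$, and let $N$ be the closed span of the vectors $e_k+g_k/k$. It has infinite dimension and codimension, so $A=(U^*QU)^{1/2}$ has kernel $N$ for some rotation $U$.

Since $N\cap M=\{0\}$ and $Ae_k=-Ag_k/k\to0$, the subspace $AM$ is not closed. For $a\in\overline{AM}\setminus AM$, the function $\frac12\|Ax-a\|^2+\langle d,x\rangle$ has the unattained infimum $0$ on $\Delta$. This contradiction completes the proof. ∎

We next consider all quadratic functions at once, on an arbitrary closed convex set.

**Theorem 3.2.** *Every bounded subset of a Frank–Wolfe set $\Delta\subset H$ is relatively compact, and $0^+\Delta$ is finite-dimensional.*

*Proof.* It suffices for the first assertion to show that every weakly convergent sequence $\{x^k\}\subset\Delta$ converges strongly. Translate so that $x^k\rightharpoonup0\in\Delta$. Let $\pi_m$ project onto the span of the first $m$ vectors of an orthonormal basis.

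For some $n$ we have $\|x\|\le n(1+\|\pi_nx\|)$ on $\Delta$. Otherwise, points violating these inequalities would form an escaping sequence, contrary to Lemma 3.1. Put

$$h_m(x)=\|x-\pi_mx\|^2-(2n^2+1)\|\pi_nx\|^2.$$

Then $h_m(0)=0$, and $h_m(x)\le2n^2-\|\pi_nx\|^2$ on $\Delta$. Each countable convex combination of the $h_m$ is a continuous quadratic form bounded above on $\Delta$. It attains its supremum, necessarily in the bounded set $D=\{x\in\Delta:\|\pi_nx\|^2\le2n^2\}$.

The $h_m$ decrease to a nonpositive function, so Simons's inequality gives $\sup_Dh_m\to0$. Since $x^k\in D$ for large $k$,

$$\limsup_k\|x^k\|^2=\limsup_kh_m(x^k)\le\sup_Dh_m\quad\text{for every }m.$$

Hence $x^k\to0$.

Now let $\{v_m\}$ be dense in $0^+\Delta\cap\mathbb B$, put $v=\sum2^{-m}v_m$, and let $\pi$ project onto $v^\perp$. Quadratic functions attain their finite infima on $\pi\Delta$. In particular squared distances do, so $\pi\Delta$ is closed and is a Frank–Wolfe set. By Lemma 3.1, its lineality space is finite-dimensional. This space contains every $\pi v_m$, because $v_m$ and $v-2^{-m}v_m$ both belong to $0^+\Delta$. Thus $0^+\Delta$ is finite-dimensional. ∎

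**Corollary 3.1.** *Let $\Delta$ be asymptotically linear, with lineality space $M$. Then $(Q,\Delta)$ is a Frank–Wolfe pair for every $Q$ in a class on the left if and only if $\Delta$ has the form on the right.*

| Self-adjoint operators | Sets |
|---|---|
| finite rank | $B+P+M$ |
| closed range and w.l.s.c. form | $B+P+M$, with $\dim M<\infty$ or $\operatorname{codim}M<\infty$ |
| w.l.s.c. form | $B+P$ |
| all | $B+P$, with $B$ compact |

*Proof.* Sufficiency follows from Proposition 3.1. For necessity in the first three rows, apply Theorem 3.1 to a rank-one projection, a projection with infinite rank and nullity, and a positive injective compact operator, respectively. In the third row, absorb $M$ into $P$. The last row follows from the third and Theorem 3.2. ∎

Our first example is a set on which Theorem 1.2 extends to no further nonzero positive semidefinite operator, taken up to rotation.

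**Example 3.1.** Let $\Delta=\{x\in\ell^2:|x_i|\le ix_1\text{ for all }i\ge2\}$. To check asymptotic linearity, take $x^k,v,\rho$ as in Definition 2.2. If $v_1=0$, then $v=0$. Otherwise, for large $k$, the vector $y^k=x^k-\rho v$ satisfies

$$y^k_1\ge v_1\|x^k\|/2,\qquad\|y^k\|\le2\|x^k\|.$$

It therefore meets all constraints with $i\ge4/v_1$. For each of the finitely many remaining inequalities $\langle a,x\rangle\le0$, either $\langle a,v\rangle=0$ or $\langle a,x^k\rangle\to-\infty$. Hence $y^k\in\Delta$ for large $k$.

This cone is infinite-dimensional and contains no line, so (2) fails. By Theorems 1.2 and 3.1, a nonzero positive semidefinite operator is admissible for it exactly when it is Legendre.

For instance, put $s=\sum_{i\ge2}i^{-2}$. The function $\frac12x_1^2-\sum_{i\ge2}x_i/i^3$ has infimum $-s^2/2$ on $\Delta$. A minimizer would have to be $(s,2s,3s,\dots)\notin\ell^2$.

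Theorem 3.2 might suggest that every Frank–Wolfe set stays within bounded distance of a finite-dimensional subspace. Our second example disproves this. It also shows that asymptotic linearity cannot be omitted from Theorem 3.1.

Let $\varphi$ vanish on $(-\infty,0]$, equal $n^3$ at each integer $n\ge0$, and be affine between consecutive integers. Set $\varphi(\infty)=\infty$, and define

$$r_i(x)=\sum_{m>i}m|x_m|,\qquad \Gamma=\{x\in\ell^2:\ x_i+1\ge\varphi(r_i(x)-i)\ \text{ for all }i\ge1\}.$$

**Theorem 3.3.** *The set $\Gamma$ is closed and convex, and every continuous quadratic function bounded below on $\Gamma$ attains its infimum. No nonzero continuous linear functional is bounded on $\Gamma$.*

We need a finite-dimensional lemma. Let $\Pi$ be a polytope, and let $\rho$ be a maximum of finitely many affine functions that is nonnegative on $\Pi$. For $1\le i\le n+1$, define

$$T_i=\{(x_i,\dots,x_n,p):\ p\in\Pi,\ x_l+1\ge\varphi(s_l-l)\ \text{ for }i\le l\le n\},$$

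where $s_l=\rho(p)+\sum_{m=l+1}^nm|x_m|$. Thus $T_{n+1}=\Pi$.

**Lemma 3.3.** *Let $F$ be a polynomial of degree at most two that is bounded below on $T_i$. Suppose that $(x^k,p^k)\in T_i$, $p^k\to\bar p$ and $F(x^k,p^k)\to\mu\in\mathbb R$. Then some point $(\bar x,\bar p)\in T_i$ satisfies $F(\bar x,\bar p)\le\mu$.*

*Proof.* We use induction on the number of $x$-variables, for all data simultaneously. With no such variables the claim follows from continuity. Below, $\kappa$ denotes varying constants independent of $k$. Since $\varphi(t)\ge t^3$ for $t\ge0$, the constraints imply

$$(1+s_l)^3\le\kappa(2+x_l).\tag6$$

If $\{x_i^k\}$ has a bounded subsequence, (6) and compactness finish the proof. So assume $x_i^k\to\infty$. Write $y=(x_{i+1},\dots,x_n,p)$ and

$$F=\alpha x_i^2+x_i\ell(y)+G(y),$$

with $\ell$ affine and $G$ of degree at most two. By (6), $(1+\|y^k\|)^2=o(x_i^k)$. Dividing $F(x^k,p^k)$ by $(x_i^k)^2$ gives $\alpha=0$. Dividing by $x_i^k$ then gives $\varepsilon_k:=\ell(y^k)\to0$. Moreover $\ell\ge0$ on $T_{i+1}$, since $x_i$ can be increased freely.

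Let $x_j$ be the first $x$-variable on which $\ell$ depends, with $j=n+1$ if there is none. Put $z=(x_j,\dots,x_n,p)$. The sequence $\{z^k\}$ is bounded. Otherwise (6) would make $x_j^k$ dominate the later coordinates along a subsequence, giving $|\ell(y^k)|\to\infty$.

Intersect $T_j$ with a box containing all $z^k$. The result is a polytope, and $\ell$ vanishes on a nonempty face $\Pi'$ of it. Hoffman's bound gives $\hat z^k\in\Pi'$ with $\|\hat z^k-z^k\|\le\kappa\varepsilon_k$. (A similar use of this bound appears in [4, Lemma 4.2].)

Complete $\hat z^k$ to a point $\hat y^k$ by setting

$$\hat x^k_l=x_l^k+\kappa_l\varepsilon_k(2+x_l^k),\qquad l=j-1,\dots,i+1.$$

The constants $\kappa_l$ can be chosen in this order so that $\hat y^k\in T_{i+1}$. Indeed, once the later coordinates are fixed, the new value of $s_l$ satisfies $|\hat s^k_l-s^k_l|\le\kappa\varepsilon_k(1+s^k_l)$. The slopes of $\varphi$ at $t\ge0$ are at most $3(1+t)^2$. Hence, by (6),

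$$\varphi(\hat s^k_l-l)-\varphi(s^k_l-l)\le\kappa\varepsilon_k(1+s^k_l)^3\le\kappa_l\varepsilon_k(2+x^k_l)$$

for a suitable $\kappa_l$.

It follows that $\|\hat y^k-y^k\|\le\kappa\varepsilon_k(1+\|y^k\|)$. For large $k$,

$$G(\hat y^k)\le G(y^k)+\kappa\varepsilon_k(1+\|y^k\|)^2\le G(y^k)+\varepsilon_kx_i^k=F(x^k,p^k).$$

The set $T'=\{y\in T_{i+1}:z\in\Pi'\}$ has the same form as $T_i$, with $\Pi'$ in place of $\Pi$, $s_{j-1}$ in place of $\rho$, and fewer $x$-variables. On $T'$ we have $G(y)=F(x_i,y)$ for every $x_i$, so $G$ is bounded below there.

Pass to a subsequence on which $\hat z^k$ and $G(\hat y^k)$ converge. The induction hypothesis gives $\bar y\in T'$ with $p$-component $\bar p$ and $G(\bar y)\le\mu$. Any sufficiently large $\bar x_i$ completes the required point. ∎

*Proof of Theorem 3.3.* Each $r_i$ is convex and lower semicontinuous, and $\varphi$ is convex and nondecreasing. Hence $\Gamma$ is closed and convex.

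For $t\ge0$, the tail $(x_i,x_{i+1},\dots)=(t,0,0,\dots)$ extends to a point of $\Gamma$: choose $x_{i-1},\dots,x_1$ large, in that order. A functional whose first nonzero coefficient has index $i$ is therefore unbounded on $\Gamma$.

Let $f\ne0$ be as in (QP), with finite infimum $f^*$ on $\Gamma$, and let $\{x^k\}$ be a minimizing sequence. We claim that some $r_l(x^k)$ is bounded along a subsequence. As in (6),

$$(1+r_l(x))^3\le\kappa_l(2+x_l)\quad\text{on }\Gamma.$$

If the claim fails, then for every $l$ we have $x_l^k\to\infty$ and $\sum_{m>l}(x^k_m)^2=o(x_l^k)$. Let $x_i$ be the first variable on which $f$ depends. Write $f=\alpha x_i^2+x_i\ell+G$, where $\ell$ and $G$ involve only later variables. As before, $\alpha=0$ and $\ell(x^k)\to0$. The affine function $\ell$ is nonzero, and hence nonconstant. Its first variable dominates the others, so $|\ell(x^k)|\to\infty$. This contradiction proves the claim.

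Since $r_l$ is nonincreasing in $l$, we may assume $r_N(x^k)\le N$ for a fixed $N$. The set

$$W=\{(w,t)\in\ell^2\times\mathbb R:\ w_1=\dots=w_N=0,\ r_N(w)\le t\le N\}$$

is compact. For $(w,t)\in W$, the constraints of $\Gamma$ with index $l>N$ hold at $w$, because $|w_l|\le1$ and $r_l(w)\le l$.

With $\{e_m\}$ the standard basis, put

$$Jw=(\langle Qe_l,w\rangle)_{l\le N},\qquad\Pi=\{(Jw,t):(w,t)\in W\}.$$

We show that $\Pi$ is a polytope, by the argument behind the polyhedrality of $c_0$ [15]. The vectors $\pm Je_m/m$, $m>N$, tend to $0$. Finitely many of them have a convex hull that is a neighbourhood of $0$ in the span of all of them. Their full convex hull $\Sigma$ is therefore a polytope, and $\Pi$ is the convex hull of $0$ and $N\Sigma\times\{N\}$.

Form $T_1$ with $n=N$, this $\Pi$, and $\rho(a,t)=t$. Identify $\xi\in\mathbb R^N$ with $\sum\xi_le_l$, and set $F(\xi,a,t)=f(\xi)+\langle\xi,a\rangle$. Whenever $(w,t)\in W$ and $(\xi,Jw,t)\in T_1$, we have

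$$\xi+w\in\Gamma,\qquad f(\xi+w)=F(\xi,Jw,t)+f(w).\tag7$$

In particular, $F$ is bounded below on $T_1$.

Split $x^k=\xi^k+w^k$ after the $N$th coordinate, and put $t_k=r_N(w^k)$. Then $(\xi^k,Jw^k,t_k)\in T_1$. Along a subsequence, $(w^k,t_k)\to(\bar w,\bar t)\in W$, and so $F(\xi^k,Jw^k,t_k)\to f^*-f(\bar w)$.

Lemma 3.3 gives a point $(\bar\xi,J\bar w,\bar t)\in T_1$ at which $F\le f^*-f(\bar w)$. By (7), $\bar\xi+\bar w$ minimizes $f$ on $\Gamma$. ∎

## 4. Conclusion

In a separable Hilbert space, extending Theorem 1.2 to all rotations of even one nonzero positive semidefinite non-Legendre operator forces the decomposition (2). Theorem 3.1 lists exactly the cases in which such an extension holds.

Neither restriction on $Q$ can be deleted: $Q=0$ is admissible for every closed convex cone, and $Q=-I$ is vacuously admissible for every unbounded closed convex set. We have not classified individual indefinite operators, although Corollary 3.1 covers four classes containing them. Without asymptotic linearity, Frank–Wolfe sets are still locally compact with finite-dimensional recession cones, but they need not stay near any finite-dimensional subspace.
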